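# Speed Thresholds for Online Multi-user Co-inference with Batch Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge GPU can process the same sub-task of a deep neural network for many users in one batch. We ask how much faster the GPU must be for an online policy, facing arbitrary arrivals and hard deadlines, to match the device energy of a clairvoyant scheduler with the original GPU.

When latency does not depend on batch size and the number of users is unbounded, we prove that there is a threshold speed-up. Above it, one fixed timetable gives every task the energy it would need with a private GPU. Below it, no online policy, even a randomized one, has a competitive ratio that is bounded over all workloads and data sizes. For $N$ sub-tasks of comparable latency, the threshold is $\log_2N+\ln\ln N+O(1)$. If workloads are proportional to the constant edge latencies and the partition is fine enough, the best deterministic ratio at a large speed-up $s$ is $1+\Theta(s^{\ln2}2^{-s})$.

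For $M$ users and any profile whose latency and throughput are nondecreasing in batch size, the two regimes are at most a factor of two apart in speed. If no sub-task is much slower than the last one, we also give a formula for the threshold up to a constant factor. Under the same condition, with affine latency and task energies in a known range of ratio $V$, speed $O(\log(NV/\varepsilon))$ suffices for any $M$ to come within $1+\varepsilon$ of the best schedule with one partition point per task.

## I. Introduction

Deep neural networks (DNNs) now run on vehicles, cameras and phones, where inference must be timely and energy is scarce. In device-edge co-inference, a device computes the first part of a DNN and offloads the rest to an edge server [1]. A server with a graphics processing unit (GPU) can combine identical sub-tasks into a batch at little extra cost. One measurement reports 24 ms for a single GoogleNet request and 28 ms for a batch of ten [2].

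Shi, Zhou, Niu, Jiang and Geng [3] formulated device energy minimization for such a server. Their central result is a decoupling theorem. If all tasks have the same deadline and latency does not depend on batch size, every user can choose its partition point independently, and one pass through the DNN serves everyone. In effect, each user has a private GPU. For different deadlines and realistic latencies, they give algorithms without a guarantee against the unrestricted optimum. For unknown arrivals, they train a reinforcement learning agent.

Later work has added GPU frequency control with a common partition point in each group [4], early exits [5], asynchronous arrivals of whole tasks [6], and frame-based online control [7]. Serving systems also batch at the level of layers [2], [8]. To our knowledge, none of these works bounds the energy of an online policy against the offline optimum under arbitrary arrivals and hard deadlines.

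Several theoretical problems are related. In line aggregation with deadlines, one service clears a nested set of requests, and the optimal ratios are $4$ for deterministic algorithms [9] and $e$ for randomized ones [10]. Those services are instantaneous, whereas a batch occupies the GPU. Speed augmentation [11] has been studied for overloaded processors without batching [12], [13]. Closest to our timetables is windows scheduling [14]. There, about $\ln N$ channels suffice to show page $w$ in every window of length $w$, for all $w\le N$. Our windows must contain $w$ sub-tasks *in order*, which changes even the leading constant.

In this work, we determine what it costs to keep the decoupling of [3] when tasks arrive online with different deadlines. We also show that, in the worst case, a bounded competitive ratio costs essentially as much as full decoupling. Our contributions are as follows.

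- For constant latency and unboundedly many users, a fixed timetable reaches the same speed threshold as the best adaptive policy. For comparable sub-tasks, we determine this threshold up to an additive constant (Theorem 1).
- For constant latency and finely partitioned DNNs with proportional workloads, we determine the optimal deterministic excess energy at large speeds up to a constant factor (Theorem 2).
- For $M$ users and monotone latency and throughput, we locate the online threshold within a factor of two. We evaluate it up to a constant factor when no sub-task is much slower than the last (Theorem 3).
- For affine latency with the same balance condition and a bounded energy range, prices remove the dependence on $M$, relative to the best single-partition schedule (Theorem 4).

Several ingredients are classical. Doubling periods appear in fast broadcasting [15], and we use rate-monotonic and earliest-deadline-first (EDF) priorities [16]. The factor $1/\ln2$ lost by nested subdivisions goes back to de Bruijn and Erdős [17]. Rapidly increasing job values are a standard adversarial device [13], and exponential prices come from [18], [19].

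Section II gives the model. Section III treats constant latency, and Section IV treats batch-dependent latency. Section V gives a numerical example, and Section VI concludes.

## II. System Model and Problem Formulation

We use the model of [3], with arrivals in continuous time. Table I lists the main notation.

**Table I. Main notation**

| Notation | Definition |
|---|---|
| $M$; $N$; $s$ | Number of users; number of sub-tasks; server speed |
| $A_n$; $B_n$; $F_n(b)$ | Workload; output size; latency of a batch of size $b$ |
| $a_m$; $d_m$ | Arrival time and deadline of task $m$ |
| $W_w$; $\alpha_w$ | Edge latency and workload fraction of the last $w$ sub-tasks |
| $E_m^{\rm loc}$; $E_m^\circ$ | Local energy; energy with a private server |
| $\sigma(F,M)$ | Threshold speed |

### A. DNN Inference Task Model

The DNN is a chain of $N$ sub-tasks. Sub-task $n$ has workload $A_n>0$ and output size $B_n$, and the input has size $B_0$. We count from the end and say that sub-task $N-w+1$ has *depth* $w$. Put
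$$\bar A=\sum_nA_n,\qquad \alpha_w=\frac1{\bar A}\sum_{n>N-w}A_n .$$

Task $m$ arrives at $a_m\ge0$ and has deadline $d_m$. It is *outstanding* during $[a_m,d_m)$. Each of the $M$ users has at most one outstanding task at a time. We write $M=\infty$ when the number of users is unrestricted.

### B. Co-inference Model

Task $m$ uses one frequency $f\in[f_{m,\min},f_{m,\max}]$. Computing sub-task $n$ locally takes time $A_n/f$ and energy $\kappa_mA_nf^2$. Uploading $B_n$ takes time $B_n/R_m^{\rm u}$ at power $p_m^{\rm u}$, and intermediate downloads are analogous. Returning the final result is free. The steps of a task are sequential, and each sub-task is executed once, without interruption.

### C. Batch Processing Model

The server runs one batch at a time, without preemption. A batch of $b$ copies of sub-task $n$ takes time $F_n(b)/s$ at speed $s$. We call $F=(F_n)$ the *profile* and $F_n(b)$ the *work* of the batch.

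Throughout, $F_n(0)=0<F_n(1)$, and both the latency $F_n(b)$ and the throughput $b/F_n(b)$ are nondecreasing for $b\ge1$. Define
$$\Phi_w(b)=\sum_{n>N-w}F_n(b),\qquad W_w=\Phi_w(1),\qquad \gamma=\sup_{n,\;b\ge1}\frac{F_n(b)}{F_N(b)} .$$
As in [3], each device can meet its deadline alone and is no faster than the server:
$$\bar A/f_{m,\max}\le d_m-a_m,\qquad F_n(1)\le A_n/f_{m,\max}. \tag{1}$$
In particular, $d_m-a_m\ge W_N$.

### D. Problem Formulation

An online policy knows the DNN, learns the parameters of a task on its arrival, and must meet every deadline. Let $\mathrm{OPT}$ be the least total device energy at speed $1$, with all tasks known in advance and any pattern of offloading allowed. A policy at speed $s$ is *$\rho$-competitive* if its expected energy is at most $\rho\,\mathrm{OPT}$ on every finite task sequence.

Let $E_m^{\rm loc}$ be the least energy of finishing task $m$ locally. Let $E_m(w,r)$ be the least energy of computing its first $N-w$ sub-tasks and uploading the output by time $r$, or $\infty$ if this is impossible. The *private energy* is
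$$E_m^\circ=\min\Big\{E_m^{\rm loc},\ \min_{1\le w\le N}E_m(w,d_m-W_w)\Big\}. \tag{2}$$

**Lemma 1.** *Every feasible schedule at speed $1$ spends at least $E_m^\circ$ on task $m$.*

*Proof.* This is clear for a local task. Otherwise, let $w$ be the depth of its first offloaded sub-task. By (1), the last $w$ sub-tasks take at least $W_w$ wherever they run. The first upload therefore ends by $d_m-W_w$. ∎

Thus a policy that gives every task its private energy is $1$-competitive.

A *request* consists of a depth $w$ and a closed time window $I$. It is *served* if it joins batches of depths $w,w-1,\dots,1$, in this order, inside $I$. It is *tight* if $|I|=W_w$. A task that follows (2) either stays local or issues a tight request. Define
$$\sigma(F,M)=\inf\{s:\text{every finite family of at most $M$ tight requests can be served at speed } s\}.$$
This quantity involves neither energy nor online decisions. The next lemma connects it to both.

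**Lemma 2.** *Suppose that some $K\le M$ tight requests cannot all be served at speed $s$. Fix any workloads $A_n$, and let $\alpha$ be the least $\alpha_w$ over the depths of these requests. There are data sizes $B_n$ such that, for every $\Gamma>1$ and*
$$\eta=1-\alpha+\frac2{\Gamma-1},$$
*every deterministic policy has ratio at least $1/\eta$, and every randomized policy has ratio at least $1/(K\eta)$.*

*Proof.* See Appendix A. ∎

## III. Constant Edge Latency and its Optimal Speed

In this section $F_n(b)=F_n$ for all $b\ge1$, and $F_{\max}=\max_nF_n$. Arrivals and deadlines are arbitrary. A *timetable* is a sequence of batches whose sub-tasks and starting times are fixed in advance. A request simply joins suitable batches in its window.

**Theorem 1.** *Suppose that the edge latency is constant.*

1. *If $s<\sigma(F,M)$, then for every $\rho$ there are workloads and data sizes for which no online policy, even a randomized one, is $\rho$-competitive.*
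2. *If $s>\sigma(F,\infty)$, then one timetable gives every task its private energy, for all workloads, data sizes and task sequences.*
3. *If $F_{\max}\le C\min_nF_n$ and $N^2\le M\le\infty$, then, as $N\to\infty$,*
$$\sigma(F,M)=\log_2N+\ln\ln N+O_C(1).$$
*Algorithm 1 attains the upper bound.*

*Proof.* See Appendix D. ∎

For $M=\infty$, parts 1 and 2 meet. Observing arrivals, randomizing and learning therefore cannot lower the worst-case threshold. Part 3 rests on the following two-sided estimate. Write
$$\delta(s)=s^{\ln2}\,2^{-s}=2^{\ln s-s}.$$

**Lemma 3.** *Let the edge latency be constant and $s\ge1$.*

1. *If $q\ge\max\{2^{11}\delta(s)W_N,\ 4F_{\max}/s\}$, then a periodic timetable at speed $s$ serves every tight request in $[0,\infty)$ with $W_w\ge q$.*
2. *If $F_{\max}\le q\le2^{-19}\delta(s)W_N$, then some family of at most $N^2$ tight requests with $W_w\ge q$ cannot be served at speed $s$.*

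*Proof.* See Appendices B and C. ∎

---

**Algorithm 1. Nested timetable, for $q\le W_N$**

1. Put $L=\lceil\log_2(W_N/q)\rceil$. For $0\le i\le L+1$, put
$$T_i=q2^{i-2},\qquad u_i=(T_i+T_0)\Big(1+\frac1{L-i+2}\Big).$$
2. For $0\le i\le L$, let block $i$ contain the depths with $u_i\le W_w<u_{i+1}$. Add the depths with $W_w<u_0$ to block $0$.
3. Build a draft on $[0,T_L]$ in which batches may be split. For $i=0,\dots,L$ in turn and each positive multiple $t\le T_L$ of $T_i$, place a copy of block $i$ in the latest free time before $t$, with smaller depths later. Call this copy *anchored* at $t$.
4. Give each batch its draft start as release time and its draft end as due time. Schedule the unsplit batches by EDF.
5. Repeat with period $T_L$.

---

Each device only evaluates (2), which takes $O(N)$ operations and needs no information about other users.

The two terms of the threshold have different sources. Each doubling of depth costs one unit of speed, which gives $\log_2N$. A deep request is also interrupted by batches for shallow ones. At the $j$-th level from the top, only about $j$ units of speed remain for it. Its batches must therefore recur more often, by a factor of about $1+1/j$. Summing $1/j$ over the levels gives $\ln\ln N$.

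Below the threshold, the unbounded ratio comes from sub-tasks that are cheap for the server but costly for the device. If workloads are proportional to edge latencies, as in the experiments of [3], the loss decays exponentially with speed.

**Theorem 2.** *Let the edge latency be constant, let $A_n$ be proportional to $F_n$, and let $M\ge N^2$. Suppose that $s\ge15$ and $F_{\max}\le2^{-19}\delta(s)W_N$. Let $\rho^*(s)$ be the best deterministic competitive ratio, in the worst case over data sizes. Then*
$$1+2^{-19}\delta(s)\ \le\ \rho^*(s)\ \le\ \big(1-2^{11}\delta(s)\big)^{-3}.$$
*Hence $\rho^*(s)=1+\Theta(s^{\ln2}2^{-s})$, with absolute constants. A timetable attains the upper bound.*

*Proof.* See Appendix D. ∎

## IV. Extension to Batch-dependent Latency

### A. General $F_n(\cdot)$

When latency grows with batch size, the number of users matters. Let $\mathcal I$ be the set of integers $i$ for which some $W_w$ lies in $[2^i,2^{i+1})$, and let $w_i$ be the largest such depth. For finite $M$, define
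$$\Lambda=\max\Big\{\sum_{i\le k}2^{-i}\Phi_{w_i}(b_i)\ :\ k\in\mathcal I,\ \ b_i\in\mathbb Z_{\ge0},\ \ \sum_{i\le k}2^{k-i}b_i\le M\Big\}, \tag{3}$$
where the sums run over $i\in\mathcal I$.

**Theorem 3.** *Let $F$ be any profile as in Section II, let $M$ be finite, and write $\sigma=\sigma(F,M)$.*

1. *If $s<\sigma$, then for every $\rho$ there are workloads and data sizes for which no randomized online policy is $\rho$-competitive. If $s>2\sigma$, an online policy gives every task its private energy.*
2. *We have $\Lambda/12\le\sigma\le\max\{60,2\gamma\}\Lambda$. If $s\ge\max\{60,2\gamma\}\Lambda$, Algorithm 2 serves all requests chosen by (2).*
3. *If all $F_n$ are equal, then, with absolute constants,*
$$\sigma=\Theta\Bigg(\sum_{j=0}^{\lfloor\log_2N\rfloor}\frac{F_N(\lfloor M/2^j\rfloor)}{F_N(1)}\Bigg).$$

*Proof.* See Appendix E. ∎

The policy in part 1 solves offline scheduling problems, and we do not claim that it is efficient. Algorithm 2 needs only a priority queue.

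---

**Algorithm 2. Frame batching**

1. Give class $i$ to a request whose window satisfies $2^i\le|I|<2^{i+1}$.
2. Assign it to a *frame* $[j2^{i-2},(j+1)2^{i-2}]$, $j\in\mathbb Z$, in the first half of $I$.
3. Make one job from each nonempty frame. It has one batch for each required sub-task, in DNN order. It is released at the start of the frame and is due at its end.
4. Whenever the server is free, run the next batch of the released, unfinished job that is due first.

---

In part 3, the term $j=0$ is the speed needed for $M$ synchronized requests. The other terms are the cost of asynchrony. Table II evaluates the sum.

**Table II. Threshold for identical sub-tasks**

| $F_n(b)$ | Order of $\sigma$ |
|---|---|
| $1$ | $\log(2\min\{M,N\})$ |
| $1-v+vb$, $0\le v\le1$ | $(1-v)\log(2\min\{M,N\})+vM$ |
| $b^c$, fixed $0<c\le1$ | $M^c$ |

### B. Affine Latency with a Bounded Energy Range

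The term $vM$ in Table II is forced by tasks of very different energies. If energies lie in a bounded range, the server can charge for congestion and let some tasks stay local.

**Theorem 4.** *Let $F_n(b)=g_n+v_nb$ for $b\ge1$, with $g_n,v_n\ge0$ and $\gamma<\infty$. Suppose that every task satisfies*
$$E_{\min}\le E_m^\circ\le E_m^{\rm loc}\le VE_{\min},$$
*where $E_{\min}>0$ is known. Let $\mathrm{OPT}_1$ be the offline optimum at speed $1$ when each task offloads a suffix of the DNN or nothing.*

1. *For $0<\varepsilon\le1/2$ and any $M$, Algorithm 3 at speed $O(\gamma+\log(NV/\varepsilon))$ meets all deadlines with energy at most $(1+\varepsilon)\mathrm{OPT}_1$.*
2. *Let $M=\infty$. A deterministic guarantee of $3\,\mathrm{OPT}_1$ for all workloads and data sizes requires $s\ge\log_2N-O(1)$ when $F_n(b)=1$ and $V=10$. It requires $s\ge\log_{10}V-1$ when $F_n(b)=b$.*

*Proof.* See Appendix F. ∎

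Write $\bar v_w=\sum_{n>N-w}v_n$. If $\bar v_N=0$, all prices below are zero.

---

**Algorithm 3. Priced frame batching**

1. Keep a load function $x(t)$, initially zero. Put $\lambda=\varepsilon E_{\min}/\bar v_N$ and $\Psi(x)=\lambda\int(2^{x(t)}-1)\,dt$.
2. The price of a request $(w,I)$ is the least increase in $\Psi$ caused by adding load of total mass $\bar v_w$ inside $I$. Water-filling attains it.
3. On arrival, task $m$ minimizes $E_m(w,r)$ plus the price of $(w,[r,d_m])$, over $w$ and $r\le d_m-W_w$. It stays local if $E_m^{\rm loc}$ is smaller.
4. Otherwise, add its load to $x$ and pass its request to Algorithm 2. If $v_n>0$, split batches of sub-task $n$ into as few pieces as possible of size at most $\max\{1,\lceil g_n/v_n\rceil\}$.

---

## V. Numerical Example

The constants in Lemma 3 are not optimized, and small networks need much less speed than they suggest. Let $N=6$, $F_n(b)=1$ and $s=4$. Repeat the following depths, in slots of length $1/4$:
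$$6,\,4,\,1,\,3,\,2,\,1,\,5,\,4,\,1,\,3,\,2,\,1 .$$

**Table III. Times in slots**

| Depth $w$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Period of depth $w$ | 3 | 6 | 6 | 6 | 12 | 12 |
| Time from its start to the result | 1 | 2 | 3 | 5 | 6 | 12 |
| Tight window | 4 | 8 | 12 | 16 | 20 | 24 |

In each column, the period and the time to the result sum to at most the window. Hence speed $4$ gives any number of users their private energies.

Conversely, suppose that a timetable serves all tight requests with $F_n=1$. A request released just after a depth-$w$ batch starts must wait for the next one, and then needs time at least $w/s$. Such batches therefore recur at least every $w(1-1/s)$ time units. Their rates sum to at most $s$, so $s\ge1+\sum_{w\le N}1/w$. For $N=6$, this gives $3.45\le\sigma(F,\infty)\le4$.

Interleaving is essential. The grouping algorithm of [3] finishes one group before starting another. With $F_n=1$, consider a depth-$N$ request on $[0,N]$ and depth-$1$ requests on $[j,j+1]$, $0\le j<N$. The group of the deep request excludes depth-$1$ batches for time at least $(N-1)/s$, which must be less than $2$. By the proof of Lemma 2, policies of this form need $s>(N-1)/2$ for a bounded worst-case ratio when $M>N$.

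## VI. Conclusion

We have determined the server speed at which online co-inference decouples into single-user problems. For constant, comparable latencies and sufficiently many users, it is $\log_2N+\ln\ln N+O(1)$, and a fixed timetable attains it. Below the threshold, the worst-case competitive ratio is unbounded. The dichotomy persists within a factor of two for every profile with monotone latency and throughput.

The lower bounds use adversarial data sizes and device parameters, so stochastic traffic may need less speed. It remains open whether randomization improves Theorem 2, and whether Theorem 4 holds against schedules with several uploads per task.

## Appendix A. Proof of Lemma 2

Set $B_{N-u}=1+\alpha_u^2$ for $0\le u\le N$. We first build a task that can offload only by issuing a prescribed request.

Take a request of depth $w$ and window $[d-W_w,d]$. Put $x=\alpha_w$, and let $\tau$ be large. Give the task deadline $d$ and
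$$R^{\rm u}=\frac1\tau,\qquad f_{\min}=f_{\max}=\frac{\bar A}{2x\tau},\qquad a=d-W_w-\tau(1+2x-x^2).$$
Local execution takes $2x\tau\le d-a$. For large $\tau$, each local sub-task takes longer than $W_N$. Hence (1) holds.

If the first offloaded sub-task has depth $u$, the earliest end of the upload is
$$a+2x\tau(1-\alpha_u)+\tau(1+\alpha_u^2)=d-W_w+\tau(\alpha_u-x)^2 .$$
For large $\tau$, this exceeds $d$ unless $u=w$. If $u=w$, too little time remains for any further local sub-task. So the task is either entirely local or has its prescribed request served. The second option is feasible on a private server of speed $1$.

The task is local exactly when its device starts sub-task $N$ by time $c=d-2x\tau\alpha_1$. Its choice is therefore determined by time $c$.

Build such a task for each of the $K$ requests. Choose $\tau_K,\tau_{K-1},\dots,\tau_1$ in this order, so large that $c_m<a_{m+1}$. Shift time so that $a_1\ge0$. Choose $\kappa_m$ and $p_m^{\rm u}$ so that task $m$ has local energy $\Gamma^m$ and its prescribed upload costs $\Gamma^{m-1}$.

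On the sequence of tasks $1,\dots,m$, an offline schedule can offload task $m$ alone. Thus
$$\mathrm{OPT}\le\sum_{j<m}\Gamma^j+(1-\alpha)\Gamma^m+\Gamma^{m-1}\le\eta\,\Gamma^m .$$

On the full sequence, some task must be local. For a deterministic policy, let it be task $m$. This choice is made before task $m+1$ arrives, so it is also made on the sequence $1,\dots,m$. There the policy spends at least $\Gamma^m$. For a randomized policy, some fixed $m$ is local with probability at least $1/K$, and the same argument applies. ∎

## Appendix B. Proof of Lemma 3, Part 1

We use a standard property of EDF.

**Lemma 4.** *Let each job be a sequence of batches, with a release time and a due time. Suppose that, for every interval, the jobs released and due within it have total duration at most its length. Then EDF, applied whenever the server is free, makes each job late by at most the longest batch duration.*

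*Proof.* Let a job due at $D$ end at $t$. Let $[t_0,t]$ be the longest interval ending at $t$ in which the server continuously runs jobs due by $D$. If a batch ends at $t_0$, let $t_1$ be its start. Otherwise, let $t_1=t_0$.

No job due by $D$ and released before $t_1$ is unfinished at $t_1$. Hence all jobs run in $[t_0,t]$ are released and due within $[t_1,D]$. This gives $t-t_0\le D-t_1$, that is, $t-D\le t_0-t_1$. ∎

If $q>W_N$, there is nothing to serve. Otherwise, the hypothesis gives $L\le s-\ln s-10$, so
$$s\ge L+\ln(L+1)+10 .$$
The $u_i$ increase, $u_0\le q$, and $u_{L+1}>q2^L\ge W_N$. Thus the blocks partition the depths.

**The draft fits.** Let $S_i<u_{i+1}$ be the total work of blocks $0,\dots,i$, and put $S_{-1}=0$. These blocks use speed
$$U_i=\sum_{j\le i}\frac{S_j-S_{j-1}}{T_j}=\frac{S_i}{T_i}+\sum_{j<i}\frac{S_j}{T_{j+1}} .$$
We have $S_i/T_i\le6$ and
$$\frac{S_j}{T_{j+1}}\le(1+2^{-j-1})\Big(1+\frac1{L-j+1}\Big)\le1+\frac1{L-j+1}+2^{-j}.$$
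Therefore $U_i\le i+\ln(L+1)+8$. With $U_{-1}=0$, this gives
$$U_L<s,\qquad s-U_{i-1}\ge L-i+3\quad(0\le i\le L). \tag{4}$$
By induction on $i$, blocks $0,\dots,i$ occupy time $U_iT_i/s<T_i$ in each period of length $T_i$. So the copy of block $i$ anchored at $t$ lies in $[t-T_i,t]$.

**Time to the result.** Let depth $w$ belong to block $i$, and let $t$ be a positive multiple of $T_i$. Then $t$ is also a multiple of every $T_j$ with $j<i$. The batches of depths $w,\dots,1$ anchored at $t$ occur in this order in the draft. Let the first start at $t-\Delta$.

The interval $[t-\Delta,t]$ is filled by these batches and by copies of blocks $j<i$ anchored in $(t-\Delta,t)$. There are at most $\Delta/T_j$ such copies of block $j$. Hence $s\Delta\le W_w+\Delta U_{i-1}$, and (4) gives
$$\Delta\le\frac{W_w}{L-i+3}.$$

**Removing the splits.** The draft verifies the hypothesis of Lemma 4. In step 4, no batch starts earlier than in the draft, and none ends more than $F_{\max}/s\le T_0$ later. If one batch ends before another starts in the draft, it is released and due earlier, so their order is kept. EDF never idles while work is pending, so it finishes by $T_L$, as the draft does. The schedule can therefore be repeated.

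**Serving a request.** Consider a tight request with deadline $d$, depth $w$ in block $i$, and $W_w\ge q$. Since $W_w\ge u_i$,
$$T_i+T_0+\frac{W_w}{L-i+3}\le W_w .$$
Let $t$ be the last multiple of $T_i$ with $t\le d-T_0$. Then $t>d-W_w\ge0$. The batches of depths $w,\dots,1$ anchored at $t$ lie in $[t-\Delta,t+T_0]\subseteq[d-W_w,d]$, and they serve the request. ∎

## Appendix C. Proof of Lemma 3, Part 2

Choose the time unit so that $F_{\max}=1$. Then $q\ge1$ and $W_N\le N$. Take the requests with windows $[r,r+W_w]$, for $r=1,\dots,N$ and all $w$ with $W_w\ge q$. Suppose that a schedule at speed $s$ serves them all.

**Runs.** The *successor* of a batch of depth $k>1$ is the first later batch of depth $k-1$. The *run* of a depth-$w$ request consists of the first batch that it uses and the iterated successors of that batch. The run lies in the window of the request. Its *weight* is its work $W_w$, so its duration is at most its weight. Two runs that share a batch end together. Hence runs with different end times are disjoint.

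Consecutive values of $W_w$ differ by at most $1$. Taking $r=\lfloor t\rfloor+1$ gives the following fact.

**(P)** For $0\le t<N$ and $q+2\le x\le W_N$, some run of weight in $[x-2,x-1)$ lies in $(t,t+x)$.

**A potential.** Define $Y$ by $Y+\ln Y=s+17$, and put $z^-=4q$ and $z^+=q2^Y$. Since $Y\ge s/2$, we have $Y\le s-\ln s+18$. The hypothesis on $q$ then gives $2z^+\le W_N$.

For $0<z\le z^+$, let $y=y(z)=Y-\log_2(z/z^-)$, so that $y\ge2$. Put $\phi(z)=0$ for $z<z^-$, and otherwise put
$$\theta(z)=\frac1{y+\sqrt y},\qquad \phi(z)=1+\theta(z)-\frac4z .$$
The function $\phi$ is nondecreasing and takes values in $[0,2]$. Define
$$G(z)=\int_0^z\frac{\phi(u)}{u\ln2}\,du .$$
For $z\ge z^-$, integration gives
$$G(z)\ge Y-y+2\ln\frac{1+\sqrt Y}{1+\sqrt y}-\frac1{\ln2}\ge Y+\ln Y-y-\ln y-3 .$$
For $z<z^-$, the last expression is negative and $G(z)=0$. Thus, for all $0<z\le z^+$,
$$s-G(z)\le y(z)+\ln y(z)-14. \tag{5}$$

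Call $(a,a+z)$ *admissible* if $z\le a$ and $a+z\le2z^+$. Its open subintervals are then admissible too. We prove three statements for every admissible interval of length $z$.

- **(a)** If $z\ge z^-$, a run of weight in $[z\phi(z),2z]$ ends in it.
- **(b)** Some runs of weight at most $2z$, with distinct end times in it, have total weight at least $zG(z)$.
- **(c)** The batches inside it whose depths $k$ satisfy $W_k\le z/4$ have total work at least $z(G(z)-8)$.

Statement (a) is vacuous for lengths up to $z^-/2$. Assuming (a) for lengths up to $\zeta$, we derive (b) and (c) up to $\zeta$, and then (a) up to $2\zeta$.

**From (a) to (b).** Use induction on the number of run end times in the interval. If $z<z^-$, take no runs. Otherwise, take the run given by (a). Its end splits the interval into two open intervals, of lengths $z'$ and $z''$, each containing fewer end times. Since $\phi$ is nondecreasing and binary entropy is at most $1$,
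$$zG(z)-z'G(z')-z''G(z'')\le\phi(z)\Big(z'\log_2\frac z{z'}+z''\log_2\frac z{z''}\Big)\le z\phi(z).$$
Adding this run to the runs for the two subintervals proves (b).

**From (b) to (c).** For each $j\ge0$, cut $(a+z2^{-j-1},\,a+z2^{-j})$ into four open parts of length $z_j=z2^{-j-3}$. Apply (b) to every part.

A selected run ends at least $4z_j$ after $a$, and its weight and duration are at most $2z_j\le z/4$. It therefore lies inside $(a,a+z)$ and uses only the allowed depths. The selected runs have distinct end times, so they are disjoint. Since $\phi\le2$, we have $G(z_j)\ge G(z)-2(j+3)$. Their total work is thus at least
$$\sum_{j\ge0}4z_jG(z_j)\ge z\sum_{j\ge0}2^{-j-1}\big(G(z)-2(j+3)\big)=z\big(G(z)-8\big).$$

**From (c) to (a).** Let $z^-\le z\le2\zeta$. Put $h=\theta(z)z$ if this is at least $2$, and $h=0$ otherwise. In both cases $h\le z/2$. Apply (P) with $t=a-h$ and $x=z+h$. It gives a run in $(a-h,a+z)$ whose weight $W$ satisfies
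$$z\phi(z)\le z+h-2\le W\le2z .$$

Suppose that this run does not end in $(a,a+z)$. Then it lies in $[a-h,a]$, so $h\ge2$ and $W\ge z$. Its batches with $W_k>h/4$ have work at least $z-h/4$. The interval $(a-h,a)$ is admissible and has length at most $\zeta$, so (c) supplies further batches of smaller depth. The server can do work at most $sh$ there, and so
$$sh\ge z-h/4+h\big(G(h)-8\big).$$

Write $y=y(z)$ and $y'=y(h)$. Then
$$y'=y+\log_2(y+\sqrt y)\le y+\log_2(2y)\le2y.$$
Dividing the work inequality by $h$ and using (5), we obtain
$$y+\sqrt y=\frac zh\le s-G(h)+9\le y'+\ln y'-5\le y+\Big(1+\frac1{\ln2}\Big)\ln(2y)-5 .$$
But $(1+1/\ln2)\ln(2y)-\sqrt y$ is largest at $\sqrt y=2(1+1/\ln2)$, where it is below $4.6$. This contradiction proves (a) and completes the induction.

Finally, (c) for $(z^+,2z^+)$ gives $s-G(z^+)\ge-8$. Since $y(z^+)=2$, inequality (5) gives $s-G(z^+)\le\ln2-12$. The assumed schedule therefore cannot exist. ∎

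## Appendix D. Proofs of Theorems 1 and 2

**Theorem 1, part 1.** Some $K\le M$ tight requests cannot be served, and this family does not depend on the workloads. Choose $A_N$ so large that $\alpha_1$ is close to $1$, and choose $\Gamma$ large. Since $\alpha\ge\alpha_1$, the bound $1/(K\eta)$ of Lemma 2 then exceeds $\rho$.

**Part 2.** For each $j$, take a schedule at speed $s$ that serves the tight requests of all depths released at the points of $2^{-j}\mathbb Z\cap[0,j]$. For fixed $k$, the start of its $k$-th batch stays bounded as $j\to\infty$, because disjoint windows need distinct batches. By a diagonal argument, there is a subsequence along which, for every $k$, this start converges and the depth of the batch is eventually constant. The limit is a timetable.

Any tight request in $[0,\infty)$ is a limit of requests from these families. Only boundedly many batches can precede their deadlines. Hence the same batch indices serve them for infinitely many $j$, and those batches serve the request in the limit. Every task can therefore follow (2).

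**Part 3.** Apply part 1 of Lemma 3 with $q=W_1\ge W_N/(CN)$. All tight requests are served if $s\ge4C$ and $s-\ln s\ge\log_2(CN)+11$.

Apply part 2 with $q=F_{\max}\le CW_N/N$. Some family of at most $N^2$ requests cannot be served if $s\ge1$ and $s-\ln s\le\log_2(N/C)-19$.

Both boundaries have the form $s-\ln s=\log_2N+O_C(1)$, which gives $s=\log_2N+\ln\ln N+O_C(1)$. ∎

**Theorem 2.** Here $\alpha_w=W_w/W_N$. Part 2 of Lemma 3, with $q=2^{-19}\delta(s)W_N$, gives an unservable family with $\alpha\ge2^{-19}\delta(s)$. Letting $\Gamma\to\infty$ in Lemma 2 gives $\rho^*(s)\ge1+\alpha$.

For the upper bound, use part 1 of Lemma 3 with $q=2^{11}\delta(s)W_N$. The hypotheses give $4F_{\max}/s\le q\le W_N/2$. Each task follows (2), except that it stays local if its chosen depth has $W_w<q$.

Such a task uses frequency $f^{\rm loc}=\max\{f_{m,\min},\,\bar A/(d_m-a_m)\}$. Its private solution computes workload $(1-\alpha_w)\bar A$ before the same deadline, so its frequency is at least $(1-\alpha_w)f^{\rm loc}$. Hence
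$$E_m^\circ\ge(1-\alpha_w)^3E_m^{\rm loc},\qquad \alpha_w<2^{11}\delta(s).$$
Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 3

**Part 1.** The proof of Theorem 1, part 1, does not use constant latency, so it gives the first statement.

Let $s>2\sigma$. Cut time into periods of length $W_N/2$, and let tasks follow (2). For a window $[d-W,d]$, let $t$ be the last period boundary strictly before $d$. Shrink the window to $[d-W/2,d]$ if $d-t\ge W/2$, and to $[t-W/2,t]$ otherwise.

The new window lies in the old one and in a single period. That period starts in $[d-W_N,d)$, so the task is outstanding at its start. Each period therefore has at most $M$ requests, all known when it begins. Stretching time by two turns them into tight requests at speed $s/2>\sigma$. They can thus be served within the period.

**Part 2, lower bound.** Take $k$ and $(b_i)$ attaining (3), and put $n_i=2^{k-i}$. For each $i$ and each $0\le j<n_i$, issue $b_i$ tight requests of depth $w_i$ at time $j2^{i+1}$. There are at most $M$ requests, all within $[0,2^{k+1}]$. The $n_i$ windows of class $i$ are disjoint.

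Fix a schedule that serves them, and fix a sub-task $n$. Let $y_1\ge y_2\ge\cdots$ be its batch sizes, and put $Q_n=\sum_jF_n(y_j)$. Consider the classes with $b_i>0$ that need this sub-task. Each forces at least $n_i$ batches. We split these classes into two types.

- Suppose that $y_{\lceil n_i/2\rceil}\ge b_i$. The classes with $n_i\le2$ contribute at most $3F_n(y_1)$ to $\sum_in_iF_n(b_i)$. For $n_i\ge4$,
$$n_iF_n(b_i)\le4\sum_{n_i/4<j\le n_i/2}F_n(y_j).$$
These index ranges are disjoint and exclude $j=1$. This type therefore contributes at most $4Q_n$.
- Suppose that $y_{\lceil n_i/2\rceil}<b_i$. Then at least $n_i/2$ windows of class $i$ use only batches smaller than $b_i$. Share the work of every batch equally among its members. By monotone throughput, each request in those windows receives at least $F_n(b_i)/b_i$. This type contributes at most $2Q_n$.

Summing over $n$ gives $2^k\Lambda\le6\sum_nQ_n\le6s\,2^{k+1}$. Hence $s\ge\Lambda/12$.

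**Part 2, upper bound.** Taking $k=\min\mathcal I$ and $b_k=M$ in (3) shows that $\Lambda\ge F_N(M)/F_N(1)\ge1$. A frame has at most $M$ requests. At the stated speed, each batch therefore lasts at most $\gamma F_N(M)/s\le W_1/2$. Each request has at least this much time left after its frame.

Frames are nested or have disjoint interiors. By Lemma 4, it suffices to show that the jobs inside any nonempty frame $J$ have work at most $60\Lambda|J|$.

Let $J$ have class $k$. It contains $n_i=2^{k-i}$ frames of class $i$. Let these hold $M_i$ requests in total. Every task is outstanding for at least $W_N>|J|$, so each user contributes at most two requests. Thus $\sum_iM_i\le2M$, and $b_i=\lfloor M_i/(2n_i)\rfloor$ is feasible in (3). There are three cases.

- If $b_i\ge1$, then $M_i\le4n_ib_i$. Monotone latency and throughput give $\Phi_{w_i}(y)\le(1+y/b_i)\Phi_{w_i}(b_i)$ for every $y$. So class $i$ has work at most $5n_i\Phi_{w_i}(b_i)$. These classes total at most $5\cdot2^k\Lambda$.
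- If $b_i=0$ and $n_i\le M/2$, the work is at most $2n_i\Phi_{w_i}(1)$. These $n_i$ are distinct powers of two, so they sum to at most $M$. The vector that is one on these classes and zero elsewhere is therefore feasible in (3). They total at most $2\cdot2^k\Lambda$.
- If $b_i=0$ and $n_i>M/2$, the work is at most $M_i2^{i+1}\le M_i2^{k+2}/M$. These classes total at most $8\cdot2^k$.

The sum is at most $15\cdot2^k\Lambda=60\Lambda|J|$. The argument applies equally to any family of at most $M$ tight requests, so it also bounds $\sigma$.

**Part 3.** Normalize $F_N(1)=1$, and let $S$ be the sum in the statement. Now $\gamma=1$, $W_w=w$, and
$$F_N(b)\le2^{-i}\Phi_{w_i}(b)\le2F_N(b).$$
Every feasible vector has $b_{k-j}\le\lfloor M/2^j\rfloor$, so $\Lambda\le2S$.

For $k=\lfloor\log_2N\rfloor$, the vector $b_{k-j}=\lfloor M/2^{2j+1}\rfloor$ is feasible. Hence the terms of $S$ with odd index sum to at most $\Lambda$. By monotonicity, so do those with positive even index. The remaining term is $F_N(M)\le\Lambda$. Thus $S\le3\Lambda$, and part 2 applies. ∎

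## Appendix F. Proof of Theorem 4

**Energy.** If $\bar v_N=0$, every task obtains its private energy and the load stays zero. Assume that $\bar v_N>0$, and fix a schedule attaining $\mathrm{OPT}_1$. In each of its batches of sub-task $n$, assign disjoint time intervals of length $v_n$ to the members. Let $S_m$ be the union of the intervals assigned to task $m$. These sets are disjoint, and $|S_m|\le\bar v_N$.

If task $m$ offloads at depth $w$ in this schedule, its upload ends at some $r\le d_m-W_w$. This option is available to Algorithm 3, with its load placed on $S_m$. Its price is therefore at most $\lambda\int_{S_m}2^{x^*(t)}dt$, where $x^*$ is the final load. The local option has price zero.

The prices paid sum to $\Psi(x^*)$. So the energy $E$ of the algorithm satisfies
$$E+\Psi(x^*)\le\mathrm{OPT}_1+\lambda\sum_m\int_{S_m}2^{x^*(t)}dt\le\mathrm{OPT}_1+\Psi(x^*)+\sum_m\varepsilon E_{\min}.$$
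By Lemma 1, the last sum is at most $\varepsilon\,\mathrm{OPT}_1$.

**Load.** Suppose that an accepted request fills its window to level $X$. By convexity, $2^X-2^x\ge(X-x)(2^X-1)/X$ for $0\le x\le X$. Its price is thus at least $\lambda\bar v_w(2^X-1)/X$. The price is also at most $E_m^{\rm loc}\le VE_{\min}$.

Letting $b\to\infty$ in the definition of $\gamma$ gives $v_n\le\gamma v_N$, so $\bar v_N\le\gamma N\bar v_w$. Therefore $(2^X-1)/X\le\gamma NV/\varepsilon$, and
$$X^*:=\sup_tx^*(t)=O\big(\log(\gamma NV/\varepsilon)\big).$$

**Deadlines.** After splitting, $y$ copies of sub-task $n$ need work at most $g_n+2yv_n$. Each piece has work at most $2F_n(1)\le2\gamma W_1$. For $s\ge4\gamma$, it lasts at most $W_1/2$. As in Appendix E, it remains to bound the work inside a frame $J$ by $s|J|$.

The requests assigned to frames inside $J$ have windows that meet $J$ and are shorter than $8|J|$. Their load lies in an interval of length $17|J|$. The terms $2yv_n$ therefore sum to at most $34X^*|J|$.

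In a frame of class $i$, the terms $g_n$ sum to at most $\min\{2^{i+1},W_N\}$. Only classes with $2^{i+1}>W_1$ occur. Inside $J$, these terms total at most
$$|J|\sum_{i:\,2^{i+1}>W_1}\min\{8,\,W_N2^{2-i}\}=O\big(\log(2\gamma N)\big)\,|J| .$$
Speed $O(\gamma+\log(NV/\varepsilon))$ thus suffices.

**Lower bounds.** Use the construction of Appendix A with $\Gamma=10$ and $\alpha_1\ge0.9$, so that $\eta<1/3$. Its offline schedules offload only suffixes.

For $F_n(b)=1$, part 2 of Lemma 3 gives an unservable family whenever $1\le s\le\log_2N-19$. Replace task $m$ by $10^m$ copies, each with local energy $1$ and upload energy $1/10$. All energies in the hypothesis then lie in $[1/10,1]$. A request is served if any of its copies offloads, so some group is entirely local. The energy comparison is unchanged, and the ratio exceeds $3$.

For $F_n(b)=b$, take $K=\lfloor s\rfloor+1$ identical tight requests of depth $1$. They cannot all be served. The private and local energies of the constructed tasks lie in $[1,10^K]$. Hence the ratio exceeds $3$ whenever $V\ge10^{s+1}$. ∎

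## References

[1] Y. Kang et al., "Neurosurgeon: Collaborative intelligence between the cloud and mobile edge," in *Proc. ASPLOS*, 2017.

[2] J. He, C. Yang, Z. He, G. Baig, and L. Qiu, "Adaptive scheduling for edge-assisted DNN serving," arXiv:2304.09961, 2023.

[3] W. Shi, S. Zhou, Z. Niu, M. Jiang, and L. Geng, "Multi-user co-inference with batch processing capable edge server," arXiv:2206.06304, 2022.

[4] Y. Xu, S. Zhou, and Z. Niu, "Joint optimization of offloading, batching and DVFS for multiuser co-inference," arXiv:2504.14611, 2025.

[5] Z. Liu, Q. Lan, and K. Huang, "Resource allocation for multiuser edge inference with batching and early exiting," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, 2023.

[6] Y. Cang, M. Chen, and K. Huang, "Joint batching and scheduling for high-throughput multiuser edge AI with asynchronous task arrivals," arXiv:2307.14350, 2023.

[7] Z. Tang, Y. Sun, W. Chen, J. Ding, B. Ai, and Y. Shao, "Hierarchical online-scheduling for energy-efficient split inference with progressive transmission," arXiv:2601.08135, 2026.

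[8] Y. Choi, Y. Kim, and M. Rhu, "Lazy batching: An SLA-aware batching system for cloud machine learning inference," in *Proc. HPCA*, 2021.

[9] M. Bienkowski et al., "New results on multi-level aggregation," *Theoret. Comput. Sci.*, vol. 861, 2021.

[10] T. Lu, "Online line aggregation with deadlines: Randomized guarantees and learning-augmented tradeoffs," arXiv:2609.26259, 2026.

[11] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, no. 4, 2000.

[12] T.-W. Lam and K.-K. To, "Performance guarantee for online deadline scheduling in the presence of overload," in *Proc. SODA*, 2001.

[13] M. Chrobak et al., "Preemptive scheduling in overloaded systems," *J. Comput. Syst. Sci.*, vol. 67, no. 1, 2003.

[14] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, no. 4, 2003.

[15] L.-S. Juhn and L.-M. Tseng, "Fast data broadcasting and receiving scheme for popular video service," *IEEE Trans. Broadcast.*, vol. 44, no. 1, 1998.

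[16] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, no. 1, 1973.

[17] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indag. Math.*, vol. 11, 1949.

[18] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-competitive on-line routing," in *Proc. FOCS*, 1993.

[19] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and profit maximization with production costs," in *Proc. FOCS*, 2011.
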